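\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[most]{tcolorbox}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtcolorbox{methodbox}{breakable,enhanced,colback=black!4,colframe=black!60,boxrule=0.5pt,arc=2pt}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\polylog}{\operatorname{polylog}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\hk}{\widehat\kappa}

\title{Robust Cumulant Filters for\\ Learning Log-Concave Distributions}
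\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Log-concave distributions can be sampled and integrated in polynomial time when their density can be queried. Much less is known when the analyst only has independent samples. Density estimation then suffers from the curse of dimensionality, and even the volume of a convex body cannot be found from polynomially many random points. This raises the question of what can be learned efficiently about an arbitrary log-concave distribution on $\R^d$.

We introduce the \emph{Robust Cumulant Filter} (RCF). For every log-concave $\mu$ with covariance at most the identity, RCF learns $\mu*\mathcal N(0,\sigma^2I)$ to total variation error $\varepsilon$ in time $\exp(\sigma^{-2}\polylog(d/\sigma\varepsilon))$. This is quasi-polynomial at every fixed noise level, and the factor $\sigma^{-2}$ in the exponent is necessary. We then build on RCF to estimate the entropy of $\mu$ to any fixed error per coordinate in quasi-polynomial time, and the volume of a convex body within a factor $1\pm\varepsilon$ in time $\exp(d^{2/3}\polylog(d/\varepsilon))$, from random points alone. The latter bound also holds for the normalizing constant of any log-concave function whose values are observed at the samples.
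\end{abstract}

\section{Introduction}

Log-concavity is among the most widely used structural assumptions in statistics and machine learning. It covers Gaussian and Laplace models, uniform distributions on convex bodies, and the posteriors of many Bayesian regression problems. Given an oracle for an unnormalized log-concave density, random walks sample from it and integrate it in polynomial time \cite{DFK,LV}.

A learner has no such oracle. It observes independent draws $X_1,\ldots,X_N$ from an unknown log-concave $\mu$ on $\R^d$, and must produce new samples or estimate a quantity such as the entropy. The minimax rate for density estimation has an exponent of order $1/d$ \cite{KS,KDR}. Learning a convex body from random points requires $2^{\Omega(\sqrt d)}$ of them \cite{GR}. Answering a question of Lov\'asz, Eldan \cite{Eldan09} showed that even its volume requires $\exp(d^{c})$ points. He asked whether one can at least estimate the volume radius $\vol(K)^{1/d}$.

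These lower bounds hide information in fine features of the distribution. Diffusion models set such features aside: they learn the data after Gaussian noise has been added, and stop at a small noise level. Their theory gives polynomial-time guarantees once the score functions of the noisy distributions are known \cite{CCLLSZ}, but learning those functions is a separate problem. We therefore study the following question.

\begin{center}
\emph{\textbf{Question:} Can every log-concave distribution be learned efficiently from samples, up to a small amount of Gaussian noise?}
\end{center}

The standard methods do not answer it. A kernel estimate needs exponentially many samples at a fixed noise level, even for Gaussian data. Polynomial regression of the score converges very slowly under exponential tails. One can change to coordinates in which the data are Gaussian, where polynomials work well, but those coordinates must themselves be learned. Each error then corrupts the inputs of the next regression. Controlling this feedback is the main difficulty.

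\subsection{Our Contributions}

We propose the \emph{Robust Cumulant Filter} (RCF). It tracks the posterior of a sample that is observed through decreasing noise. Rather than regress the posterior mean, RCF regresses one posterior cumulant of logarithmic order, using robust mean estimation, and recovers all lower cumulants by integrating their filtering equations. Errors then grow at a rate that is polylogarithmic in the dimension.

\noindent\textbf{Learning.} RCF learns $\mu*\mathcal N(0,\sigma^2I)$ in total variation in time $\exp(\sigma^{-2}\polylog(d/\sigma\varepsilon))$ (Theorem~\ref{thm:main}). We assume no smoothness, strong log-concavity, or low-dimensional structure. At least $\exp(c\sigma^{-2})$ samples are needed when $d^{-1/6}\le\sigma\le c$ (Theorem~\ref{thm:lower}), so in this range the exponent is optimal up to logarithmic factors. If the log-density is $\beta$-smooth, RCF learns $\mu$ itself in time $\exp(\widetilde O(\beta\sqrt d/\varepsilon))$ (Corollary~\ref{cor:smooth}).

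\noindent\textbf{Entropy and Volume.} A second estimator, the \emph{Shrunken Harmonic Mean} (SHM), uses the model fitted by RCF (Theorem~\ref{thm:shm}). It estimates the entropy within $\delta d$ in time $\exp(\delta^{-2}\polylog d)$, which gives a quasi-polynomial approximation scheme for the volume radius in Eldan's question. It also estimates the volume itself, or any log-concave normalizing constant, within a factor $1\pm\varepsilon$ in time $\exp(d^{2/3}\polylog(d/\varepsilon))$.

We know of no published algorithm that performs any of these tasks, in this generality, in time $\exp(o(d))$. Our bounds at a fixed noise level are quasi-polynomial rather than polynomial, and we do not claim that the exponent $2/3$ is optimal.

\section{Preliminaries}\label{sec:prelim}

This section fixes notation and states the published results that we use. The letters $c,C$ denote positive absolute constants, and $d\ge2$. We identify a distribution with its density.

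\noindent\textit{Homogeneous Polynomials.}
We identify a homogeneous polynomial $S(z)$ of degree $i$ on $\R^d$ with its symmetric coefficient tensor. We write $\|S\|$ and $\ip{S}{S'}$ for the Frobenius norm and inner product. A vector $F=(F_1,\ldots,F_d)$ of tensors is a matrix with $d$ rows. Its Frobenius norm is $\|F\|$, and its operator norm is $\|F\|_*=\sup_{|v|=1}\|v\cdot F\|$. Since symmetrization is a contraction,
\begin{equation}\label{eq:norms}
\|SS'\|\le\|S\|\|S'\|,\quad \|F\cdot F'\|\le\|F\|_*\|F'\|,\quad \|\nabla S\|=i\|S\|,\quad \|F\|\le\sqrt d\,\|F\|_* .
\end{equation}

\noindent\textit{Log-Concave Distributions.}
The Poincar\'e constant $C_P(\nu)$ is the least number with $\Var_\nu g\le C_P(\nu)\,\E_\nu|\nabla g|^2$ for all smooth $g$. Let $\nu=e^{-V}$ be log-concave, with entropy $H(\nu)=\E_\nu V$.
\begin{enumerate}[label=(F\arabic*),leftmargin=*]
\item $C_P(\nu)\le C\log d\,\|\Cov\nu\|_*$ \cite{Klartag}. If $V-t|x|^2/2$ is convex, then $C_P(\nu)\le1/t$ \cite{BL}.
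\item $\E_\nu V-\inf V\le d$ and $\Var_\nu V\le d$ \cite{FMW}.
\item A halfspace containing the mean has mass at least $1/e$. A one-dimensional marginal with variance $s^2$ has density at most $1/s$. If $X\sim\nu$, then $\Pr[|X|>r(\E|X|^2)^{1/2}]\le e^{1-r}$ \cite{LV}.
\end{enumerate}

\noindent\textit{Robust Mean Estimation.}
We use the following guarantee \cite{DKKLMS}.
\begin{enumerate}[label=(F\arabic*),leftmargin=*,start=4]
\item Let a distribution on $\R^M$ have covariance at most $s^2I$, and let $\gamma\le c$. Given $\operatorname{poly}(M,1/\gamma)$ samples, of which a $\gamma$ fraction have been replaced arbitrarily, a polynomial-time algorithm returns the mean within $Cs\sqrt\gamma$ with probability at least $9/10$.
\end{enumerate}

\subsection{Model}\label{sec:model}

The algorithm receives independent samples from an unknown log-concave density $\mu$. We consider two tasks.
\begin{itemize}[leftmargin=15pt]
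\item In \emph{learning}, it must output a sampler whose law is close to $\mu^\sigma\coloneqq\mu*\mathcal N(0,\sigma^2I)$.
\item In \emph{integration}, $\mu=f/Z$, each sample $X_i$ comes with the value $f(X_i)$, and the goal is to estimate $Z$. The function $f$ cannot be evaluated anywhere else. Taking $f=\mathbf 1_K$ gives volume estimation from random points.
\end{itemize}
Running time counts real arithmetic operations, Gaussian draws, and standard linear algebra. It also bounds the number of samples.

\subsection{Stochastic Localization: The Posterior Cumulants}

We recall Eldan's process \cite{Eldan13} in its filtering form \cite{EM}. Let $X\sim\mu$, let $B$ be an independent Brownian motion, and put $\theta_t=tX+B_t$. For $T=\sigma^{-2}$, the vector $\theta_T/T$ has law $\mu^\sigma$. The posterior of $X$ given the observations $\mathcal F_t$ up to time $t$ is
\[
\mu_t(x)\propto\exp\bigl(\ip{\theta_t}{x}-t|x|^2/2\bigr)\mu(x).
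\]
Write $a_t=a(t,\theta_t)$ and $A_t$ for its mean and covariance.

\paragraph{Innovations.} The process $W_t=\theta_t-\int_0^ta_s\,ds$ is a Brownian motion for $\mathcal F_t$, and $d\mu_t(x)=\mu_t(x)\ip{x-a_t}{dW_t}$. In particular, $da_t=A_t\,dW_t$.

\paragraph{Cumulants.} Expand $\Lambda_t(z)=\log\int e^{\ip zx}\mu_t(dx)=\sum_{i\ge1}\kappa_i(t)(z)$ into homogeneous polynomials, so that $a_t=\nabla\kappa_1(t)$. It\^o's formula gives $d\Lambda_t=(\nabla\Lambda_t-a_t)\cdot dW_t-\frac12|\nabla\Lambda_t-a_t|^2dt$. The terms of degree $i$ are
\begin{equation}\label{eq:sde}
d\kappa_i=\nabla\kappa_{i+1}\cdot dW_t-\frac12\sum_{r=2}^{i}\nabla\kappa_r\cdot\nabla\kappa_{i+2-r}\,dt .
\end{equation}

\section{Our Estimators}

We now define RCF and SHM and state their guarantees.

\subsection[The RCF Estimator]{The RCF Estimator:\\ \hspace{1em}\textit{\normalsize Learning One High-Order Cumulant}}\label{sec:rcf}

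RCF discretizes \eqref{eq:sde} for the orders $i<L$. It closes the system with a learned estimate of $\kappa_L$, which is a polynomial in the increments of $W$. The innovations are unknown, so they are reconstructed from each sample using the part of the model that has already been fitted. Appendix~\ref{sec:example} explains the role of the high order.

\begin{methodbox}
\textbf{RCF Estimator: Construction and Sampling}

\medskip
\noindent\textbf{1. Parameters.} Let $T=\sigma^{-2}$. Take an integer $L$, larger than an absolute constant, with $d,T,1/\varepsilon\le e^L$. Set
\[
q=L^5,\quad u=L^{-10},\quad k=\lceil L^{21}T\rceil,\quad n=\lceil Te^{2q}\rceil,\quad h=T/n,\quad \varepsilon_0=e^{-q/2}.
\]
Write $t_j=jh$ and $\bar t=\max(t,u)$, and put $\lambda_j=\sqrt{\bar t_j}/2$. For a large absolute constant $C_0$, let
\[
\gamma_0=2\varepsilon_0,\qquad \gamma_{j+1}=(1+C_0L^3h/\bar t_j)\,\gamma_j .
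\]

\noindent\textbf{2. The Filter.} For $\xi_1,\ldots,\xi_n\in\R^d$, we define tensors $\hk_i^{\,j}$, $1\le i\le L$, as functions of $\xi_{\le j}$. For $i<L$, obtain $\hk_i^{\,0}$ from the empirical moments of $e^{2q}$ samples, and set
\begin{equation}\label{eq:filter}
\hk_i^{\,j+1}=\hk_i^{\,j}+\sqrt h\,\nabla\hk_{i+1}^{\,j}\cdot\xi_{j+1}-\frac h2\sum_{r=2}^{i}[\nabla\hk_r^{\,j}]\cdot[\nabla\hk_{i+2-r}^{\,j}].
\end{equation}
Here $[\nabla\hk_r^{\,j}]$ is the matrix $\nabla\hk_r^{\,j}$ with its singular values clipped at $\bar t_j^{-r/2}$. Put $\widehat a_j=\nabla\hk_1^{\,j}$.

\medskip
\noindent\textbf{3. Fitting the Top Cumulant.} For $j=0,\ldots,n-1$ in turn, take fresh samples $X$. For each one, simulate $\theta_t=tX+B_t$ on the grid and compute
\begin{equation}\label{eq:encoder}
\widehat\xi_{r+1}=\bigl(\theta_{t_{r+1}}-\theta_{t_r}-h\,\widehat a_r(\widehat\xi_{\le r})\bigr)/\sqrt h,\qquad r<j.
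\end{equation}
Let $\Psi_j$ list the orthonormal Hermite polynomials of degree at most $k$ in $\xi_{\le j}$. Let $b_j(x,\xi)$ be the part of degree $L$ in $z$ of
\[
\exp\Bigl(\ip zx-\sum_{i<L}\hk_i^{\,j}(\xi)(z)\Bigr).
\]
Estimate the mean of $U_j(X,\widehat\xi)\coloneqq\lambda_j^L\,b_j(X,\widehat\xi)\otimes\Psi_j(\widehat\xi)$ by Lemma~\ref{lem:robust}, with tolerance $10L\gamma_j$ and failure probability $1/(400n)$. Use the result as the vector of Hermite coefficients of $\lambda_j^L\hk_L^{\,j}$.

\medskip
\noindent\textbf{4. Sampling.} Draw independent $\xi_j\sim\mathcal N(0,I)$. Starting from $\widehat\theta_0=0$, set
\[
\widehat\theta_{j+1}=\widehat\theta_j+h\,\widehat a_j(\xi_{\le j})+\sqrt h\,\xi_{j+1},
\]
and return $\widehat\theta_n/T$.
\end{methodbox}

Let $p$ be the density of $(\theta_{t_1},\ldots,\theta_{t_n})$, and let $\widehat p$ be the density of $(\widehat\theta_1,\ldots,\widehat\theta_n)$. The map \eqref{eq:encoder} inverts Step~4. Thus $\widehat p$ is an explicit product of Gaussian densities and can be evaluated at any path.

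\begin{assumption}[Normalization for RCF]\label{as:rcf}
The density $\mu$ is log-concave, $\Cov\mu\preceq I$, and $|\E X|\le10\sqrt d$.
\end{assumption}

The covariance bound fixes the units of $\sigma$. The bound on the mean holds with probability $0.99$ after the origin is moved to one of the samples.

\begin{theorem}[Learning at noise level $\sigma$]\label{thm:main}
Let $\sigma,\varepsilon\in(0,1]$. Under Assumption~\ref{as:rcf}, RCF runs in time $\exp(O(L^{26}\sigma^{-2}))$, where we may take $L=O(\log(d/\sigma\varepsilon))$. With probability at least $0.99$, the fitted model has the following properties.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item $\TV(\widehat p,p)\le e^{-L^4}$. In particular, the law of $\widehat\theta_n/T$ is within total variation distance $\varepsilon$ of $\mu^\sigma$.
\item For Gaussian $\xi$, there is a coupling with $\E\min\{1,|\widehat a_n(\xi)-a_T|\}\le e^{-L^4}$.
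\end{enumerate}
\end{theorem}

For smooth densities, the added noise can be removed.

\begin{corollary}[Learning smooth log-concave densities]\label{cor:smooth}
Suppose also that $\mu=e^{-V}$ with $\nabla^2V\preceq\beta I$ on $\R^d$, where $\beta\ge1$. Then $\mu$ can be learned to total variation error $\varepsilon$ in time $\exp\bigl((\beta\sqrt d/\varepsilon)\polylog(\beta d/\varepsilon)\bigr)$.
\end{corollary}

\begin{proof}
Run RCF with $T=\beta\sqrt d/\varepsilon$ and output a draw from $\mathcal N(\widehat a_n(\xi),I/T)$. The log-ratio of the densities $\mu_T$ and $\mathcal N(a_T,I/T)$ has gradient $\E_{\mu_T}\nabla V-\nabla V$. The Gaussian logarithmic Sobolev inequality and (F1) give
\[
\KL\bigl(\mu_T\,\|\,\mathcal N(a_T,I/T)\bigr)\le\frac1{2T}\,\E_{\mu_T}|\nabla V-\E_{\mu_T}\nabla V|^2\le\frac{\beta^2d}{2T^2}=\frac{\varepsilon^2}2 .
\]
Since $\mu=\E\mu_T$, Pinsker's inequality shows that $\mu$ is within $\varepsilon/2$ of the mixture $\E\,\mathcal N(a_T,I/T)$. By Theorem~\ref{thm:main}(ii), replacing $a_T$ with $\widehat a_n$ costs at most $\sqrt T e^{-L^4}\le\varepsilon/2$.
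\end{proof}

\begin{theorem}[Necessity of the exponent]\label{thm:lower}
There is $c>0$ such that, for $d^{-1/6}\le\sigma\le c$, any estimator that learns $\mu^\sigma$ to total variation error $c$ with probability $2/3$, for every $\mu$ satisfying Assumption~\ref{as:rcf}, uses at least $\exp(c\sigma^{-2})$ samples.
\end{theorem}

Both theorems are proved in Appendix~\ref{sec:rcf-proof}.

\subsection[The SHM Estimator]{The SHM Estimator:\\ \hspace{1em}\textit{\normalsize Entropy, Volume, and Normalizing Constants}}\label{sec:shm}

If a probability density $g$ is supported where $f>0$, then $\E[g(X)/f(X)]=1/Z$ \cite{GD}. The identity is useful only when $g/\mu$ is not too large. SHM obtains such a density by shrinking the learned version of $\mu^\sigma$ slightly toward the origin.

\begin{assumption}[Normalization for SHM]\label{as:shm}
The density $\mu$ is log-concave, $\frac12I\preceq\Cov\mu\preceq I$, and $|\E X|\le1/40$.
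\end{assumption}

This loses no generality. By (F3) and Chebyshev's inequality, the empirical mean and covariance of $\operatorname{poly}(d)$ samples give an affine map that achieves it with probability $0.99$. Both $H(\mu)$ and $\log Z$ change by the known log-determinant of that map.

\begin{methodbox}
\textbf{SHM Estimator: Shrinking the Learned Density}

\medskip
\noindent\textbf{1. Path Weights.} Given $\tau\in(0,1/2]$, take $L=\lceil C\log(d/\tau\varepsilon)\rceil$ and run RCF with $\sigma=\tau/L^3$. For a grid path $\theta=(\theta_1,\ldots,\theta_n)$, let $\pi(\theta_{<n}\mid\theta_n)$ be the density of the Brownian bridge from $0$ to $\theta_n$. Define
\[
w(\theta)\coloneqq\frac{T^d\,\widehat p(\theta)}{\pi(\theta_{<n}\mid\theta_n)},\qquad \Gamma\coloneqq2\exp(L^2+22\tau d).
\]

\noindent\textbf{2. Entropy.} Take a fresh sample $X_0$, simulate $\theta_t=tX_0+B_t$ on the grid, and let $w_0$ be its weight. Return $\widehat H=-\log w_0$.

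\medskip
\noindent\textbf{3. Normalizing Constant.} Take $N=\lceil2000\,\Gamma^3/\varepsilon^2\rceil$ fresh samples. For each $X_i$, draw a Brownian bridge $\theta^{(i)}$ ending at $TX_i/(1-\tau)$. Set
\[
S_i=\frac{w(\theta^{(i)})}{(1-\tau)^df(X_i)},\qquad S_{\max}=\frac{\Gamma^2w_0}{f(X_0)},\qquad
\frac1{\widehat Z}=\frac1N\sum_{i=1}^NS_i\,\mathbf 1\{S_i\le S_{\max}\}.
\]
\end{methodbox}

\begin{theorem}[Entropy and normalizing constants]\label{thm:shm}
Under Assumption~\ref{as:shm}, each of the following holds with probability at least $0.95$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item For $C/\sqrt d\le\delta\le1$, Steps 1 and 2 with $\tau=\delta/50$ and $\varepsilon=1/2$ give $|\widehat H-H(\mu)|\le\delta d$ in time $\exp(\delta^{-2}\polylog d)$. No values of $f$ are used.
\item For $0<\varepsilon\le1/2$, SHM with $\tau=d^{-1/3}/2$ gives $|\widehat Z/Z-1|\le\varepsilon$ in time $\exp(d^{2/3}\polylog(d/\varepsilon))$.
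\end{enumerate}
\end{theorem}

If $\mu$ is uniform on a convex body $K$, then $H(\mu)=\log\vol(K)$. Thus (i) gives the volume radius within a factor $e^{\delta}$, and (ii) gives the volume. The proof is in Appendix~\ref{sec:shm-proof}.

\appendix
\section{Related Work}

\paragraph{Log-Concave Density Estimation.} Kim and Samworth \cite{KS} and Kur, Dagan, and Rakhlin \cite{KDR} determined the minimax rates in fixed dimension, up to logarithms. The maximum likelihood estimator can be computed in time polynomial in the dimension and the sample size \cite{ADSSV}, but its guarantees require exponentially many samples. Gaussian smoothing restores a parametric rate for general distributions, with constants exponential in $d$ \cite{GGNP}. Theorem~\ref{thm:main} makes this dependence quasi-polynomial under log-concavity.

\paragraph{Learning with Diffusion Models.} The closest algorithmic results are those of Gatmiry, Kelner, and Lee \cite{GKL} and Chen, Kontonis, and Shah \cite{CKS}. They learn Gaussian mixtures by piecewise polynomial regression of the score. Their arguments rely on the mixture having few components, or on its centers lying near a few small balls. A log-concave distribution has no such structure. We convert drift errors into distributional errors with Girsanov's theorem, as in \cite{CCLLSZ}.

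\paragraph{Stochastic Localization and Filtering.} Lemma~\ref{lem:cov} is a version of the standard covariance estimate for Eldan's process \cite{Eldan13,KL22}. Mikulincer and Shenfeld \cite{MS} bounded the first Malliavin derivative of the associated transport map. Lemma~\ref{lem:approx} requires derivatives of every order. Moment closure \cite{Kushner} and Wiener chaos expansions \cite{LMR} are classical ways to approximate a filter when the model is known. Here the closure is learned from data.

\paragraph{Volume from Random Points.} Baldin and Rei\ss\ \cite{BR} obtained optimal rates in fixed dimension using the convex hull. Eldan \cite{Eldan09} noted that the slicing conjecture, since proved \cite{KL25}, gives the volume radius within some absolute constant. Polanska et al.\ \cite{Polanska} proposed concentrating a learned density before inserting it into the Gelfand--Dey identity, and tested the method empirically. SHM is a version of that idea with a worst-case guarantee. The gauge estimate in Lemma~\ref{lem:gauge} is a weak form of the $M$-estimate of Bizeul and Klartag \cite{BK}. We include a proof in the form that we need.

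\section{Motivating Example for RCF}\label{sec:example}

This section is informal and is not used in the proofs. Work at a time $t\approx1$, and suppose that earlier errors have corrupted a fraction $\eta$ of the reconstructed innovations. The posterior mean has norm about $\sqrt d$. A direct regression can therefore have squared error $d\eta$, because the data say nothing about the corrupted region. Girsanov's theorem turns this error into new corruption, which gives $\eta'\lesssim d\eta$. The resulting amplification is $e^{d}$, and offsetting it would require polynomials of prohibitive degree.

The cumulant $\kappa_L$ also has norm at most $\sqrt d$, whatever the value of $L$. However, an error in $\kappa_L$ reaches the mean only after $L-1$ stochastic integrations. The factor $d$ is spread over these integrations, and $d^{1/L}$ is a constant. In the proof, this appears as the weight $2^{-i}$ on the cumulant of order $i$. Robust mean estimation ensures that no other factor depending on the dimension enters the loop.

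\section{RCF Estimator: Implementation and Analysis}\label{sec:rcf-proof}

\subsection{Bounding the Posterior Cumulants}

The first lemma applies the standard device of iterating the Poincar\'e inequality to the Appell polynomials of a measure.

\begin{lemma}\label{lem:appell}
Let $X\sim\nu$ be log-concave with $C_P(\nu)\le\varrho^2$ and log-Laplace transform $\Lambda=\sum_i\kappa_i$. Expand $e^{\ip zx-\Lambda(z)}=\sum_{i\ge0}P_i(x)(z)$ by degree in $z$. Then $\E P_i(X)=0$ for $i\ge1$, and for every symmetric tensor $S$ of order $i\ge0$,
\[
\E\ip S{P_i(X)}^2\le\varrho^{2i}\|S\|^2 .
\]
Moreover, $\|\nabla\kappa_i\|_*\le\varrho^i$ and $\|\kappa_i\|\le\sqrt d\,\varrho^i/i$ for $i\ge2$.
\end{lemma}

\begin{proof}
The generating function has expectation one, which gives the first claim. Differentiating it in $x_r$ gives $\partial_r\ip S{P_i(x)}=\ip{S_r}{P_{i-1}(x)}$, where $S_r$ is the $r$th slice of $S$. Since $\sum_r\|S_r\|^2=\|S\|^2$, the second claim follows from the Poincar\'e inequality by induction on $i$.

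Next, $\nabla\Lambda(z)=\E[Xe^{\ip zX-\Lambda(z)}]$, so $\nabla\kappa_i=\E[XP_{i-1}(X)]$. For $i\ge2$ and $|v|=1$,
\[
\ip S{v\cdot\nabla\kappa_i}=\Cov\bigl(v\cdot X,\ip S{P_{i-1}(X)}\bigr)\le\varrho\cdot\varrho^{i-1}\|S\|.
\]
The bound on $\|\kappa_i\|$ follows from \eqref{eq:norms}.
\end{proof}

\begin{lemma}\label{lem:cov}
Suppose that $\Cov\mu\preceq2I$, and let $t_*$ be the first time at which $\|A_t-A_0\|_*=1/4$. For $0<s\le1/50$,
\[
\Pr[t_*\le s]\le2d\exp\bigl(-c/(s\log^3d)\bigr).
\]
\end{lemma}

\begin{proof}
By \eqref{eq:sde}, $dA_t=dM_t-A_t^2dt$, where $dM_t=\sum_rH_r\,dW_t^{(r)}$ and the $H_r$ are the slices of $6\kappa_3(t)$. Before $t_*$, (F1) gives $C_P(\mu_t)\le C\log d$. By Lemma~\ref{lem:appell},
\[
\Bigl\|\sum_rH_r^2\Bigr\|_*=4\|\nabla\kappa_3\|_*^2\le v\coloneqq C\log^3d .
\]
The drift contributes less than $1/8$ by time $s\wedge t_*$. The second derivative of $\tr\exp$ at a symmetric matrix $M$ in direction $H$ is at most $\tr(e^MH^2)$. Hence, for $\alpha>0$, the processes $e^{-\alpha^2vt/2}\tr\exp(\pm\alpha M_{t\wedge t_*})$ are supermartingales. The maximal inequality gives $\Pr[t_*\le s]\le2d\exp(-\alpha/8+\alpha^2vs/2)$. Optimize over $\alpha$.
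\end{proof}

Until Step 4 of the proof of Theorem~\ref{thm:main}, we assume that
\begin{equation}\label{eq:compact}
\Cov\mu\preceq2I\quad\text{and}\quad\mu\text{ is supported in the ball of radius }R\coloneqq e^{3L}\text{ about the origin}.
\end{equation}
Let $\mathcal G$ be the event that $C_P(\mu_t)\le1/\bar t$ for all $t$. By (F1), this inequality always holds for $t\ge u$, and it holds for $t<u$ when $t_*>u$. Lemma~\ref{lem:cov} gives
\begin{equation}\label{eq:good}
\Pr[\mathcal G^c]\le e^{-cL^7}.
\end{equation}
For every value of $\theta_t$, (F1) also gives the crude bound
\begin{equation}\label{eq:crude}
C_P(\mu_t)\le1/\max(t,R^{-3}).
\end{equation}
Thus $\|\kappa_i(t)\|\le e^{CL^2}$ for $i\le L+1$. By \eqref{eq:sde},
\begin{equation}\label{eq:time}
\E\|\kappa_i(t)-\kappa_i(t_j)\|^2\le e^{CL^2}h\qquad(i\le L,\ t_j\le t\le t_{j+1}).
\end{equation}

\subsection{Polynomial Approximation in the Innovations}

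From now on, $\xi_j=(W_{t_j}-W_{t_{j-1}})/\sqrt h$ denotes the true innovation increments. They are independent standard Gaussian vectors. Let $\Pi_j$ be the orthogonal projection in $L^2$ onto polynomials of degree at most $k$ in $\xi_{\le j}$.

\begin{lemma}\label{lem:approx}
For every $j$, we have $\bar t_j^{\,L}\,\E\|\kappa_L(t_j)-\Pi_j\kappa_L(t_j)\|^2\le\varepsilon_0$.
\end{lemma}

\begin{proof}
The proof has three steps.

\medskip
\noindent\textbf{1. Derivatives of the observation.}
The path $\theta$ solves $\theta_t=W_t+\int_0^ta(s,\theta_s)\,ds$. By \eqref{eq:compact}, the drift is smooth with bounded derivatives. Hence $\theta_t$ is a functional of $W$ with Malliavin derivatives $D^r\theta_t$ of all orders, which are obtained by differentiating this equation \cite[Chapter~2]{Nualart}. Put $\theta_t^{(r)}=D^r\theta_t/r!$. It is a vector of Hilbert--Schmidt tensors, and we measure it with $\|\cdot\|_*$.

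Fix a path in $\mathcal G$ and put $\varrho_s=\bar s^{-1/2}$. The term of degree $i$ in the Taylor expansion of $a(s,\cdot)$ at $\theta_s$ is $\nabla\kappa_{i+1}(s)$. By Lemma~\ref{lem:appell}, its operator norm is at most $\varrho_s^{i+1}$. Substituting $\theta_s^{(r)}$ into one slot of a tensor multiplies its Hilbert--Schmidt norm by at most $\|\theta_s^{(r)}\|_*$. Since $\|DW_t\|_*=\sqrt t$, the chain rule gives
\[
\|\theta_t^{(r)}\|_*\le\sqrt t\,\mathbf 1\{r=1\}+\int_0^t\sum_{i\ge1}\varrho_s^{i+1}\sum_{\substack{r_1+\cdots+r_i=r\\ r_1,\ldots,r_i\ge1}}\|\theta_s^{(r_1)}\|_*\cdots\|\theta_s^{(r_i)}\|_*\,ds .
\]
Set $\zeta=\sqrt{u/T}/100$, $F_t=\sum_{r=1}^q\zeta^r\|\theta_t^{(r)}\|_*$, and $x_t=\varrho_tF_t$. We claim that
\begin{equation}\label{eq:boot}
x_t\le\tfrac1{10}\sqrt{\bar t/T}\qquad(t\le T).
\end{equation}
Suppose this holds on $[0,t]$. On that interval, summing over $r$ gives
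\[
F_t\le\zeta\sqrt t+\int_0^t\varrho_s^2(1+2x_s)F_s\,ds .
\]
We have $\int_0^t2\varrho_s^2x_s\,ds\le2/5$ and $\exp(\int_s^t\varrho_v^2\,dv)\le e\,\bar t/\bar s$. By Gr\"onwall's inequality,
\[
F_t\le e^{7/5}\zeta\,\bar t\int_0^\infty\frac{ds}{2\sqrt s\,\bar s}=\frac{2e^{7/5}\zeta\,\bar t}{\sqrt u}.
\]
This gives $x_t\le0.09\sqrt{\bar t/T}$. Since $x_0=0$ and $x_t$ is continuous, \eqref{eq:boot} follows.

\medskip
\noindent\textbf{2. Derivatives of the cumulant.}
Shifting $\theta_t$ by $y$ replaces $\Lambda_t(z)$ with $\Lambda_t(z+y)-\Lambda_t(y)$. The term of degree $i$ in $y$ of $\kappa_L$ therefore has norm at most $\binom{L+i}{i}\|\kappa_{L+i}\|\le\sqrt d\,(2\varrho_t)^{L+i}$. On $\mathcal G$, the chain rule and \eqref{eq:boot} give
\[
\frac{\zeta^q}{q!}\|D^q\kappa_L(t)\|\le\sqrt d\,(2\varrho_t)^L\sum_{i\ge1}(2x_t)^i\le\sqrt d\,(2\varrho_t)^L .
\]
By \eqref{eq:crude}, the same argument applies to every path with $R^{-3}$ in place of $u$. Hence
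\[
\bar t^{\,L}\,\E\|D^q\kappa_L(t)\|^2\le(q!)^2\,d\,4^L(10^4T)^q\Bigl(u^{-q}+T^LR^{3L+3q}\Pr[\mathcal G^c]\Bigr).
\]
The second term in parentheses is at most one, by \eqref{eq:good}. A component in the $r$th Wiener chaos contributes $r(r-1)\cdots(r-q+1)$ times its squared norm to $\E\|D^q\kappa_L\|^2$ \cite[Section~1.2]{Nualart}. For $r>k$, this factor is at least $(k/2)^q$. The part of $\bar t^{\,L/2}\kappa_L(t)$ in chaoses above $k$ thus has squared norm at most
\[
2d\,4^L\Bigl(\frac{2\cdot10^4q^2T}{uk}\Bigr)^q\le e^{-q}.
\]

\medskip
\noindent\textbf{3. Passing to the grid.}
By \eqref{eq:crude} and Gr\"onwall's inequality, $\theta_t$ is an $e^{CL}$-Lipschitz function of $W|_{[0,t]}$ in the supremum norm. Also, $\kappa_L(t)$ is an $e^{CL^2}$-Lipschitz function of $\theta_t$. The piecewise linear interpolation $W'$ of $W$ on the grid satisfies $\E\sup|W-W'|^2\le Cd\sqrt{Th}$, as one sees by summing fourth moments over the grid intervals. Therefore
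\[
\bar t_j^{\,L}\,\E\bigl\|\kappa_L(t_j)-\E[\kappa_L(t_j)\mid\xi_{\le j}]\bigr\|^2\le e^{CL^2}\sqrt h\le e^{CL^2-q}.
\]
This conditional expectation commutes with the projection onto chaoses of order at most $k$, and their product is $\Pi_j$. Adding the two errors proves the lemma.
\end{proof}

\subsection{Establishing the Learning Guarantee}

We need (F4) for perturbations measured by $d_H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. Recall that $d_H^2\le\KL$ and $d_H^2\le2\TV$.

\begin{lemma}\label{lem:robust}
Let $Q$ be a law on $\R^M$ with $\E_Q\ip vU^2\le16|v|^2$ for all $v$. Suppose that $d_H^2(P,Q)\le\gamma$ for a known tolerance $\gamma\le c$. From samples of $P$, one can estimate $\E_QU$ within $C\sqrt\gamma$, with probability $1-\alpha$, in time $\operatorname{poly}(M,1/\gamma,\log(1/\alpha))$.
\end{lemma}

\begin{proof}
Let $E=\{dP>4\,dQ\}$. Then $P(E)\le4\gamma$ and $Q(E)\le\gamma$. Let $P'$ be the law of $U\mathbf 1\{U\notin E\}$ under $P$. Its second-moment matrix is at most $64I$. Outside $E$, we have $\sqrt{dP}+\sqrt{dQ}\le3\sqrt{dQ}$. For a unit vector $v$, the Cauchy--Schwarz inequality gives
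\[
|\E_{P'}\ip vU-\E_Q\ip vU|\le12\sqrt\gamma+4\sqrt{Q(E)}\le16\sqrt\gamma .
\]
With probability $9/10$, a sample from $P$ differs from a coupled sample from $P'$ in at most a $40\gamma$ fraction of its points. Thus (F4) succeeds with probability $4/5$. Repeat it $O(\log(1/\alpha))$ times, and return an output whose median distance to the others is smallest.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Treat the coefficients fitted so far as fixed. Evaluate the filter at the true innovations $\xi$ of an independent copy of the process, and define
\[
\delta_i^j=\hk_i^{\,j}(\xi)-\kappa_i(t_j),\qquad e_i^j=\lambda_j^i\|\delta_i^j\|,\qquad \mathcal E_j=\sum_{i<L}\E(e_i^j)^2,
\]
\[
\eta_j=\frac12\sum_{r<j}\int_{t_r}^{t_{r+1}}\E|\widehat a_r(\xi)-a_t|^2\,dt .
\]
We prove by induction that, if the initialization and all calls to Lemma~\ref{lem:robust} succeed, then
\begin{equation}\label{eq:induction}
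\mathcal E_j+\eta_j+\varepsilon_0\le\gamma_j .
\end{equation}
Since $\sum_jh/\bar t_j\le3L$, the schedule satisfies
\begin{equation}\label{eq:gamma}
\gamma_n\le2\exp(-L^5/2+3C_0L^4)\le e^{-L^5/4}.
\end{equation}
Under \eqref{eq:compact}, the cumulants of order below $L$ are $e^{CL^2}$-Lipschitz functions of the moments. Chebyshev's inequality gives $\mathcal E_0\le\varepsilon_0$ with probability at least $0.999$. This is the base case. The rest of the proof has four steps.

\medskip
\noindent\textbf{1. The reconstructed innovations.}
Given $X=x$, the true innovation solves $dW_t=(x-a_t)\,dt+dB_t$. Here $a_t$ is a bounded adapted functional of $W$ that does not depend on $x$. The vectors $\widehat\xi$ are the normalized increments of the solution of the same equation with $\widehat a_r$ in place of $a_t$ on $[t_r,t_{r+1})$. That drift is constant on each grid interval given the past, so the Girsanov formula applies to it interval by interval. By Girsanov's theorem and data processing,
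\begin{equation}\label{eq:girsanov}
\KL\bigl(\operatorname{law}(X,\xi_{\le j})\,\|\,\operatorname{law}(X,\widehat\xi_{\le j})\bigr)\le\eta_j .
\end{equation}

\medskip
\noindent\textbf{2. Error of the top cumulant.}
Assume \eqref{eq:induction} at time $j$, and drop the index $j$ where possible. Put $s=\sum_{i<L}e_i$, so that $\E s^2\le L\mathcal E_j$. The event
\[
E=\{s\le1\}\cap\{C_P(\mu_{t_j})\le1/\bar t_j\}
\]
belongs to $\mathcal F_{t_j}$, and $\Pr[E^c]\le L\mathcal E_j+\varepsilon_0$.

Expand $\exp(-\sum_{i<L}\delta_i(z))=\sum_{i\ge0}g_i(z)$ by degree. By \eqref{eq:norms}, $\sum_{i\ge1}\lambda^i\|g_i\|\le e^s-1$. Let $P_i$ be the Appell polynomials of $\mu_{t_j}$. Factoring $e^{\ip zx-\Lambda_{t_j}(z)}$ out of the definition of $b_j$ gives
\begin{equation}\label{eq:label}
b_j(X,\xi)=\kappa_L+\sum_{i=0}^LP_i(X)\,g_{L-i}.
\end{equation}
Given $\mathcal F_{t_j}$, the point $X$ has law $\mu_{t_j}$. Hence the conditional mean of \eqref{eq:label} is $\kappa_L+g_L$.

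When $C_P(\mu_{t_j})\le1/\bar t_j$, Lemma~\ref{lem:appell} applies with $\lambda\varrho=1/2$, and gives
\begin{equation}\label{eq:small}
\lambda^L\|\kappa_L\|\le2^{-L}\sqrt d\le1 .
\end{equation}
This is where the high order removes the dimension. Let $S$ be an $\mathcal F_{t_j}$-measurable symmetric tensor of order $L$. Contracting $S$ with $g_{L-i}$ gives a tensor of norm at most $\|S\|\|g_{L-i}\|$. On $E$, Lemma~\ref{lem:appell} therefore yields
\[
\lambda^L\,\E\bigl[\ip S{b_j}^2\mid\mathcal F_{t_j}\bigr]^{1/2}\le\|S\|\Bigl(1+\sum_{i=0}^L2^{-i}\lambda^{L-i}\|g_{L-i}\|\Bigr)\le4\|S\|.
\]
Let $Q$ be the law of $U_j(X,\xi)\mathbf 1_E$. For a coefficient vector $v=(v_\alpha)$, take $S=\sum_\alpha v_\alpha\Psi_{j,\alpha}(\xi)$. Orthonormality gives $\E\|S\|^2=|v|^2$, so $\E_Q\ip vU^2\le16|v|^2$.

The algorithm samples from the law $P$ of $U_j(X,\widehat\xi)$. By \eqref{eq:girsanov} and the triangle inequality,
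\[
d_H^2(P,Q)\le2\eta_j+4\Pr[E^c]\le10L\gamma_j .
\]
Lemma~\ref{lem:robust} thus estimates $\E_QU$ with squared error at most $CL\gamma_j$.

The vector $\E_QU$ lists the Hermite coefficients of $\Pi_j[\lambda^L(\kappa_L+g_L)\mathbf 1_E]$. On $E$, we have $\lambda^L\|g_L\|\le2s$. On $E^c\cap\mathcal G$, we use \eqref{eq:small}, and on $\mathcal G^c$, we use \eqref{eq:good} and \eqref{eq:crude}. These give
\[
\lambda^{2L}\,\E\|(\kappa_L+g_L)\mathbf 1_E-\kappa_L\|^2\le4\E s^2+\Pr[E^c]+\varepsilon_0\le CL\gamma_j .
\]
Together with Lemma~\ref{lem:approx}, this proves
\begin{equation}\label{eq:top}
\E(e_L^j)^2\le CL\gamma_j .
\end{equation}

\medskip
\noindent\textbf{3. Propagation to the lower cumulants.}
On $\mathcal G$, clipping leaves each true matrix $\nabla\kappa_r(t_j)$ unchanged, by Lemma~\ref{lem:appell}. Subtracting the integral of \eqref{eq:sde} from \eqref{eq:filter} gives, for $i<L$,
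\begin{equation}\label{eq:error}
\delta_i^{j+1}=\bigl(\delta_i^j-h\Delta_i+h\chi_i\bigr)+\bigl(\sqrt h\,\nabla\delta_{i+1}^j\cdot\xi_{j+1}+\chi_i'\bigr).
\end{equation}
Here $\Delta_i$ is the difference between the clipped quadratic drifts at $\hk^{\,j}$ and at $\kappa(t_j)$. We split the remainder so that $\chi_i$ is $\mathcal F_{t_j}$-measurable and $\chi_i'$ has conditional mean zero. By \eqref{eq:good} and \eqref{eq:time},
\[
\E\|\chi_i\|^2+h^{-1}\E\|\chi_i'\|^2\le e^{CL^2}\bigl(h+\Pr[\mathcal G^c]\bigr)\le e^{-q}.
\]

Clipping singular values is the Frobenius projection onto a convex set, so it is $1$-Lipschitz. By \eqref{eq:norms},
\[
\lambda_j^i\|\Delta_i\|\le\lambda_j^i\sum_{r=2}^i\bar t_j^{-(i+2-r)/2}\,r\|\delta_r^j\|\le\frac L{\bar t_j}\sum_{r=2}^i2^{r-i}e_r^j .
\]
Hence $\sum_{i<L}\lambda_j^{2i}\,\E\|\Delta_i\|^2\le(2L/\bar t_j)^2\mathcal E_j$. For the noise term,
\[
\lambda_j^{2i}\,\E\|\nabla\delta_{i+1}^j\cdot\xi_{j+1}\|^2=\lambda_j^{2i}(i+1)^2\,\E\|\delta_{i+1}^j\|^2\le\frac{4L^2}{\bar t_j}\,\E(e_{i+1}^j)^2 .
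\]
The two brackets in \eqref{eq:error} are orthogonal in $L^2$. The weights satisfy $(\lambda_{j+1}/\lambda_j)^{2i}\le1+2Lh/\bar t_j$. Expanding the squares and summing over $i<L$ gives
\[
\mathcal E_{j+1}\le\mathcal E_j+\frac{CL^2h}{\bar t_j}\Bigl(\mathcal E_j+\E(e_L^j)^2+\varepsilon_0\Bigr).
\]
Also, \eqref{eq:time} and the identity $\|\delta_1^j\|^2=4(e_1^j)^2/\bar t_j$ give
\[
\eta_{j+1}\le\eta_j+\frac{4h}{\bar t_j}(\mathcal E_j+\varepsilon_0).
\]
By \eqref{eq:top}, the left side of \eqref{eq:induction} increases by at most $CL^3h\gamma_j/\bar t_j$. The constant does not depend on $C_0$, so taking $C_0\ge C$ completes the induction.

\medskip
\noindent\textbf{4. Conclusion and running time.}
The sampling recursion maps $\widehat\xi$ to the true grid path, and it maps Gaussian $\xi$ to a path with density $\widehat p$. By \eqref{eq:girsanov}, $\KL(\widehat p\,\|\,p)\le\eta_n$. Moreover, $\E|\widehat a_n(\xi)-a_T|^2\le4\mathcal E_n$. By \eqref{eq:gamma}, both conclusions hold under \eqref{eq:compact}, with error at most $2e^{-L^5/8}$.

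Each $U_j$ has at most $d^L(dn+1)^k=\exp(O(L^{26}T))$ coordinates. The cost of fitting, sampling, and evaluating $\widehat p$ is polynomial in this number, in $n$, and in $1/\varepsilon_0$. It is therefore $\exp(O(L^{26}T))$.

Finally, let $\mu$ satisfy Assumption~\ref{as:rcf}, and let $\mu'$ be $\mu$ conditioned on $|x|\le R$. By (F3), $\TV(\mu,\mu')\le\exp(-ce^{5L/2})$, and $\mu'$ satisfies \eqref{eq:compact}. The algorithm uses at most $\exp(CL^{26}e^L)$ samples, so its runs on $\mu$ and $\mu'$ can be coupled to agree with probability $0.999$. The two observation processes are within total variation distance $\TV(\mu,\mu')$. At a common value of $\theta_T$, their posterior means differ by at most $2\E[|X|\mathbf 1\{|X|>R\}\mid\theta_T]$. By (F3), this has expectation at most $\exp(-ce^{2L})$. These errors are far below $e^{-L^4}$, and the total failure probability is below $0.01$.
\end{proof}

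\subsection{Establishing the Lower Bound}

We intersect randomly oriented halfspaces, as in the construction of Nazarov that is used in \cite{KOS}.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\phi$ and $\bar\Phi$ be the standard normal density and tail. Take small constants $c_0,c_1\le1/2$, and set $r=c_0/\sigma$ and $M=\lfloor c_1/\bar\Phi(r)\rfloor$. We may assume that $r$ is large, so that $e^{r^2/4}\le M\le e^{r^2}$. Random unit vectors $v_1,\ldots,v_M$ satisfy $|\ip{v_i}{v_j}|\le3r/\sqrt d\le r^{-2}$ for all $i\ne j$ with positive probability. Fix such vectors.

For $b\subseteq[M]$, let $\nu_b$ be $\mathcal N(0,I)$ conditioned on $\ip{v_j}x\le r$ for all $j\in b$. This event has probability at least $1/2$. By (F1), $\nu_b$ satisfies Assumption~\ref{as:rcf}. For two sets $b,b'$, put $J=b\setminus b'$ and
\[
E=\{y:\ip{v_j}y>r+1/r\text{ for some }j\in J\}.
\]
For $j\in J$, consider the event that $r+1/r<\ip{v_j}x<r+2/r$ and $\ip{v_i}x\le r$ for all $i\ne j$. These events are disjoint and lie in the support of $\nu_{b'}$. For an absolute constant $c_2$ and small $c_1$, each has Gaussian measure at least
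\[
c_2\bar\Phi(r)\bigl(1-M\bar\Phi(r-2/r)\bigr)\ge c_2\bar\Phi(r)/2 .
\]
The added noise increases $\ip{v_j}x$ with probability $1/2$, so $\nu_{b'}^\sigma(E)\ge c_2|J|\bar\Phi(r)/4$. In contrast,
\[
\nu_b^\sigma(E)\le2|J|\int_0^\infty\phi(r-s)\,\bar\Phi\Bigl(\frac{s+1/r}\sigma\Bigr)ds
\le2|J|\,\frac{\phi(r)}r\int_0^\infty e^{s}\,\bar\Phi\Bigl(\frac{s+1}{c_0}\Bigr)ds .
\]
For small $c_0$, this is at most $c_2|J|\bar\Phi(r)/8$. Exchanging $b$ and $b'$ if necessary, we obtain $\TV(\nu_b^\sigma,\nu_{b'}^\sigma)\ge c\,|b\triangle b'|/M$.

The Gilbert--Varshamov bound provides $e^{M/8}$ sets whose pairwise symmetric differences have size at least $M/4$. Since $\KL(\nu_b\,\|\,\mathcal N(0,I))\le\log2$, a sample of size $N$ carries at most $N\log2$ nats of information about $b$. Fano's inequality gives $N\ge cM$, which proves the claim.
\end{proof}

\section{SHM Estimator: Implementation and Analysis}\label{sec:shm-proof}

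\subsection{Comparing the Smoothed and Original Densities}

Throughout this section, Assumption~\ref{as:shm} holds and $G\sim\mathcal N(0,I)$.

\begin{lemma}\label{lem:gauge}
With probability at least $1-e^{-L^2}$, we have $\mu\bigl((1-\tau)G/L^3\bigr)\ge e^{-20d}\sup\mu$.
\end{lemma}

\begin{proof}
Put $V=\log(\sup\mu/\mu)$, $K_0=\{V\le10d\}$, and $K=\{V\le20d\}$. By (F2), $\mu(K_0)\ge0.9$. By (F3), a halfspace within distance $1/8$ of the mean has mass at least $1/e-\sqrt2/8>0.1$. Separation shows that $K_0$ contains the ball of radius $1/10$ about the origin. Thus the gauge $\|x\|_K=\inf\{r>0:x\in rK\}$ is convex and $10$-Lipschitz. If $1<r<\|x\|_K$, then $20d<V(x/r)\le V(x)/r+10d$. Hence $\|x\|_K\le1+V(x)/(10d)$, and $\E\|X\|_K\le1.1$.

Let $s=L^{-5}$. Lemma~\ref{lem:cov} gives $\Pr[t_*\le s]\le1/d$. Let $A_t'$ equal $A_t$ before $t_*$ and $I$ afterwards, and set $M_t=a_0+\int_0^tA_v'\,dW_v$. We use the mean comparison argument of \cite{Hajek}. The function
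\[
\psi(t,x)=\E\bigl\|x+\tfrac14\sqrt{s-t}\,G\bigr\|_K
\]
is convex in $x$ and satisfies $\partial_t\psi+\frac1{32}\Delta\psi=0$. Since $A_t'\succeq I/4$, It\^o's formula shows that $\psi(t,M_t)$ is a submartingale. By Jensen's inequality,
\[
\psi(0,a_0)\le\E\|M_s\|_K\le\E\|a_{s\wedge t_*}\|_K+10\sqrt{ds\Pr[t_*\le s]}\le\E\|X\|_K+1 .
\]
As $\|-a_0\|_K\le1$, we obtain $\E\|G\|_K\le16L^{5/2}$. Gaussian concentration now gives $\|G\|_K\le L^3$ with the stated probability.
\end{proof}

\subsection{Establishing the Estimation Guarantees}

\begin{proof}[Proof of Theorem~\ref{thm:shm}]
Condition on the success of RCF. The proof has three steps.

\medskip
\noindent\textbf{1. Bounding the weights.}
Let $X\sim\mu$, let $\theta$ be its grid path, and write $Y=\theta_n/T=X+\sigma G$. Given its endpoint, the path is a Brownian bridge, whatever the value of $X$. Hence $p(\theta)=T^{-d}\mu^\sigma(Y)\,\pi(\theta_{<n}\mid\theta_n)$, and
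\[
w(\theta)=\mu^\sigma(Y)\,\widehat p(\theta)/p(\theta).
\]
By Theorem~\ref{thm:main}, $\widehat p/p\in[1/2,2]$ except with probability $3e^{-L^4}$.

We have $(1-\tau)Y=(1-\tau)X+\tau\cdot(1-\tau)G/L^3$. Log-concavity and Lemma~\ref{lem:gauge} give
\[
\mu((1-\tau)Y)\ge e^{-20\tau d}\mu(X)
\]
except with probability $e^{-L^2}$. Direct integration also gives
\[
\E\,\frac{\mu^\sigma(Y)}{\mu(X)}\le1,\qquad \E\,\frac{(1-\tau)^d\mu((1-\tau)Y)}{\mu^\sigma(Y)}\le1 .
\]
By Markov's inequality, each ratio exceeds $e^{L^2}$ with probability at most $e^{-L^2}$. Since $(1-\tau)^{-d}\le e^{2\tau d}$, the following hold together with probability at least $1-4e^{-L^2}$:
\begin{align}
\Gamma^{-1}\mu(X)\le w(\theta)&\le\Gamma\mu(X),\label{eq:w1}\\
(1-\tau)^{-d}w(\theta)&\le\Gamma\mu((1-\tau)Y).\label{eq:w2}
\end{align}

\medskip
\noindent\textbf{2. Entropy.}
By (F2), $|-\log\mu(X_0)-H(\mu)|\le10\sqrt d$ with probability at least $0.99$. Together with \eqref{eq:w1}, this gives
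\[
|\widehat H-H(\mu)|\le22\tau d+L^2+1+10\sqrt d .
\]
For $\tau=\delta/50$ and $\delta\ge C/\sqrt d$, we have $L=O(\log d)$, and the right side is at most $\delta d$. The running time is that of RCF with $T=L^6/\tau^2$. This proves (i).

\medskip
\noindent\textbf{3. Normalizing constant.}
Condition on \eqref{eq:w1} for $X_0$. Then $\Gamma\le ZS_{\max}\le\Gamma^3$. For a path $\theta$, put $x=(1-\tau)\theta_n/T$ and $S(\theta)=(1-\tau)^{-d}w(\theta)/f(x)$, with $S(\theta)=\infty$ if $f(x)=0$. The paths $\theta^{(i)}$ have density
\[
(1-\tau)^dT^{-d}\mu(x)\,\pi(\theta_{<n}\mid\theta_n)=\frac{\widehat p(\theta)}{ZS(\theta)}.
\]
Consequently,
\[
Z\,\E\bigl[S_i\mathbf 1\{S_i\le S_{\max}\}\bigr]=\Pr_{\theta\sim\widehat p}\,[S(\theta)\le S_{\max}].
\]
The event \eqref{eq:w2} depends only on the path and says that $S(\theta)\le\Gamma/Z$. By Theorem~\ref{thm:main}, it has probability at least $1-5e^{-L^2}\ge1-\varepsilon/4$ under $\widehat p$. Thus $Z/\widehat Z$ has mean in $[1-\varepsilon/4,1]$.

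Each of its $N$ summands lies in $[0,\Gamma^3]$ and has mean at most one, so $\Var(Z/\widehat Z)\le\Gamma^3/N$. Chebyshev's inequality gives $|Z/\widehat Z-1|\le\varepsilon/2$ with probability at least $0.99$, and hence $|\widehat Z/Z-1|\le\varepsilon$. The logarithm of the total running time is $O(L^{32}\tau^{-2}+\tau d)$. Taking $\tau=d^{-1/3}/2$ proves (ii).
\end{proof}

\end{document}
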